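# Rounds of elicitation for finitely additive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of scoring are needed to identify, exactly, an arbitrary finitely additive joint distribution of $m$ random variables. Losses are bounded, the questions in each round are a function of the earlier answers, and the forecaster minimizes expected loss round by round. The joint *cdf* takes exactly two rounds. The probabilities of half-spaces take exactly $m+1$. The same $m+1$ rounds suffice for all events defined by polynomial inequalities and, on a compact cube, by real-analytic inequalities. Events defined by smooth inequalities take continuum many rounds. The finite counts are also the least numbers of tiers in a lexicographic strictly proper scoring rule.

**Keywords.** elicitation, finite additivity, agglutinated probability, lexicographic scoring rules, valuations

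## 1. Introduction

De Finetti [4, chapter 3] proposes Brier score as a means of learning a forecaster's personal probabilities. He also allows those probabilities to be merely finitely additive, so that mass may be *agglutinated* to a point without being assigned to it [3, section 7.3]. The two ideas are in tension. A sum of Brier scores asks about countably many events, and the forecaster's agglutinations may lie anywhere in a continuum.

Schervish, Seidenfeld, Gong, Kadane and Stern [13, section 3.2] address this with two rounds of forecasts. The first elicits the *cdf* of a variable $X$ at the rationals, which locates its jumps $x_n$. The second asks about the events $\{X<x_n\}$. Their procedure raises the question studied here. Is the second round necessary, and how many rounds does a *joint* distribution require?

**Example 1.1** (Agglutination in the plane). Fix a point $a\in\mathbb R^2$, a unit vector $v$, and a sign $s$. Let $P$ be a cluster point of the point masses at
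$$a+v/n+se^{-n}v^{\perp},\qquad n=1,2,\dots.$$
The probability of a half-plane is settled by $a$, unless its boundary passes through $a$. In that case it is settled by $v$, unless the boundary is parallel to $v$. In that case it is settled by $s$. This suggests three rounds.

Now let the mass approach the origin along an analytic curve $y=c_1x+c_2x^2+\cdots$. Polynomial inequalities detect every coefficient, and the natural question to ask about $c_{k+1}$ depends on $c_1,\dots,c_k$. This suggests infinitely many rounds. We show that the first suggestion is correct and the second is not.

We count rounds for a forecaster who answers each one on its own merits. The next example shows why some such assumption is needed.

**Example 1.2** (Evading the second round). Run the procedure of [13] with weighted Brier scores. Let $x$ be irrational. Suppose the forecaster assigns mass $\frac12$ to $x$ and agglutinates mass $\frac12$ just below $x$. An honest first round leads to a question about $\{X<x\}$, with expected Brier loss $\frac14$ before weighting.

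Suppose she reports instead the *cdf* of a point mass at $x'>x$. Her extra first-round loss is the total weight of the rationals in $(x,x')$, which tends to $0$ as $x'\downarrow x$. She is then asked about $\{X<x'\}$, of which she is certain. So she gains by misreporting if she minimizes the sum of the two losses. Section 3.2 shows that no redesign with summed bounded losses identifies the *cdf*, but that lexicographically ordered losses do.

Our results, for the procedures of Definition 2.1, are as follows. The state space is $\mathbb R^m$ or $[0,1]^m$, with $m\ge1$, and $\mathfrak c$ is the cardinality of the continuum.

| Events to be elicited | Least number of rounds |
|---|---|
| Orthants, or all boxes | $2$ |
| Half-spaces | $m+1$ |
| Polynomial inequalities, of all degrees | $m+1$ |
| Real-analytic inequalities on $[0,1]^m$ | $m+1$ |
| Real-analytic inequalities on $\mathbb R^m$ | $\mathfrak c$ |
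| Smooth inequalities, or all Borel sets | $\mathfrak c$ |

The closest earlier work concerns one or two rounds. Pruss [10] shows that strictly proper scoring rules fail to exist in several infinite, finitely additive settings. Emmer, Kratz and Tasche [5] study two-stage, or conditional, elicitation of statistical functionals. Fissler and Hoga [6] give risk measures that are elicitable in two stages but not jointly in one, and introduce lexicographic scores for them. Elicitation complexity [7] counts something else, namely the dimension of a single report.

Our lower bound for $m=1$ is a relative of Talagrand's theorem [14] that the continuous functions on the two-arrow space admit no equivalent Gâteaux-smooth norm. Both concern an interval whose points are split into left and right copies. We know of no earlier exact count beyond two rounds for these problems, and of no earlier finite bound for polynomial or analytic events in several variables.

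## 2. Eliciting a joint distribution in $m+1$ rounds

Let $\Omega$ be $\mathbb R^m$ or $[0,1]^m$, with coordinates $X=(X_1,\dots,X_m)$. Let $\mathcal B$ be any $\sigma$-algebra on $\Omega$ that contains the Borel sets.

Let $\mathbf P$ be the set of all finitely additive probabilities on $\mathcal B$. Write $P(g)$ for the expectation of a bounded measurable $g$. Give $\mathbf P$ the weakest topology that makes every map $P\mapsto P(g)$ continuous. Then $\mathbf P$ is compact and convex.

**Definition 2.1.**

- A *menu* is a nonempty family $\{L_r\}$ of bounded measurable losses, indexed by *reports* $r$. A report is *$P$-optimal* if it minimizes $P(L_r)$.
- For an ordinal $k$, a *$k$-round procedure* assigns a menu to each history of reports of length less than $k$. A history is *$P$-optimal* if each of its reports is $P$-optimal in the menu from which it was chosen.
- The procedure *elicits* a class $\mathcal C\subseteq\mathcal B$ if two conditions hold for all $P,Q\in\mathbf P$. First, after every incomplete $P$-optimal history, the next menu has a $P$-optimal report. Second, if a complete history is both $P$-optimal and $Q$-optimal, then $P=Q$ on $\mathcal C$.

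Let $N(\mathcal C)$ be the least $k$ for which some $k$-round procedure elicits $\mathcal C$.

As with strict propriety, every optimal way of answering must identify the target. Reports may be arbitrary objects. The losses need not be uniformly bounded, continuous in the report, or measurable with respect to $\mathcal C$.

Our first lemma is the device of [12] and [13, Lemma 3.1] for asking countably many questions at once.

**Lemma 2.1.** *Let $\{L^n_r\}$, $n=1,2,\dots$, be menus with losses in $[0,1]$, each having a $P$-optimal report. In the menu with losses $\sum_n2^{-n}L^n_{r_n}$, a report $(r_n)$ is $P$-optimal if and only if each $r_n$ is.*

*Proof.* The series converges uniformly, so its finitely additive expectation is $\sum_n2^{-n}P(L^n_{r_n})$. □

Let $\mathcal C_{\rm box}$ be the algebra generated by the events $\{X_i\le x\}$ and $\{X_i<x\}$. The two-round idea of [13] applies to it in every dimension.

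**Proposition 2.1.** $N(\mathcal C_{\rm box})\le2$.

*Proof.* In round one, use Brier scores to elicit $P(X_i\le r)$ for all $i$ and all rational $r$. Let $J$ consist of the rationals and the countably many $x$ such that, for some $i$,
$$\sup_{r<x}P(X_i\le r)<\inf_{r>x}P(X_i\le r).$$
In round two, elicit the countable algebra generated by $\{X_i\le x\}$ and $\{X_i<x\}$ for $x\in J$.

Suppose $x\notin J$, and take rationals $r<x<r'$. Both $\{X_i\le x\}$ and $\{X_i<x\}$ differ from $\{X_i\le r\}$ only inside $\{r<X_i\le r'\}$. The probability of that event is known from round one and can be made arbitrarily small. So the answers determine $P$ on $\mathcal C_{\rm box}$. □

For a class $\mathcal A$ of real measurable functions, let $\mathcal C(\mathcal A)$ be the algebra generated by the events $\{f>0\}$, $f\in\mathcal A$. Our method for these algebras is to learn new *orders of magnitude* in each round, and to use the fact that $m$ variables support at most $m$ independent ones.

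To compare orders of magnitude we use the Stone representation. Let $K$ be the set of ultrafilters of $\mathcal B$. A property holds *at* $u\in K$ if the set of states where it holds belongs to $u$. A measurable map $g$ into a compact metric space has a limit $\lim_u g$ along each $u$.

Each $P\in\mathbf P$ induces a countably additive probability $\mu_P$ on the $\sigma$-algebra generated by the sets $\{u:A\in u\}$, $A\in\mathcal B$. It satisfies
$$P(g)=\int_K\lim\nolimits_u g\;\mu_P(du)\tag{2.1}$$
for every bounded measurable $g$.

A *scale* is a measurable function $\rho$ that is either everywhere positive or identically zero. Let $f/0$ equal $0$ where $f=0$, and $\infty$ elsewhere. Define
$$[f:\rho](u)=\lim\nolimits_u f/\rho,$$
with the limit taken in the one-point compactification $\mathbb R\cup\{\infty\}$. Thus $[f:0](u)=0$ exactly when $f=0$ at $u$. For fixed $u$ and $\rho$, the functions with $[f:\rho](u)$ finite form a vector space, on which $f\mapsto[f:\rho](u)$ is linear.

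Write $f^*=|f|+1_{\{f=0\}}$. We need two conditions on $\mathcal A$.

**(A)** $\mathcal A$ is a union of countably many sets $\mathcal A_n$, each carrying a compact metric, with the following property. For every $u$ and every scale $\rho$, if $f_i\to f$ in $\mathcal A_n$ and $[f_i:\rho](u)\to t\in\mathbb R$, then $[f:\rho](u)=t$.

**(B)** For every $u$, if $f_1,\dots,f_{m+1}\in\mathcal A$ are nonzero at $u$, then there are integers $a_1,\dots,a_{m+1}$, not all zero, such that
$$0<\lim\nolimits_u\prod_i(f_i^*)^{a_i}<\infty.$$

**Lemma 2.2.** *The polynomials in $X$ satisfy (A) and (B). When $\Omega=[0,1]^m$, so do the functions that are real-analytic on a neighborhood of $\Omega$.*

*Proof.* See Appendix A. □

The next lemma compares all of the uncountably many members of $\mathcal A$ with a list of scales, in a single round. It uses the familiar choice between a gamble and a sure amount [2], except that the forecaster also selects the gamble.

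**Lemma 2.3.** *Assume (A), and let $\mathcal R$ be a countable set of scales. There is a menu in which every $P\in\mathbf P$ has an optimal report, and every $P$-optimal report determines the joint law under $\mu_P$ of*
$$\big([f:\rho]\big)_{f\in\mathcal A,\ \rho\in\mathcal R}.$$

*Proof.* Let $\Phi$ be a countable set of continuous, compactly supported functions $\mathbb R\to[0,1]$ whose linear span is dense in $C_0(\mathbb R)$. Set $\varphi(\infty)=0$ for $\varphi\in\Phi$.

For each $u$, $\rho$ and $\varphi$, the map $f\mapsto\varphi([f:\rho](u))$ is upper semicontinuous on $\mathcal A_n$. Indeed, suppose $f_i\to f$ and $\varphi([f_i:\rho](u))\to c>0$. Since $\varphi$ has compact support, a subsequence of $[f_i:\rho](u)$ has a real limit. By (A), $\varphi([f:\rho](u))=c$.

Fix finite lists $\varphi_1,\dots,\varphi_s\in\Phi$ and $\rho_1,\dots,\rho_s\in\mathcal R$, and indices $n_1,\dots,n_s$. For $\theta=(f_1,\dots,f_s)$ in the compact metric space $T=\prod_i\mathcal A_{n_i}$, put
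$$g_\theta=\prod_i\varphi_i(f_i/\rho_i),\qquad G(\theta)=P(g_\theta).$$
A finite product of nonnegative upper semicontinuous functions is upper semicontinuous. So $\theta\mapsto\lim_u g_\theta$ is upper semicontinuous for every $u$. By (2.1) and the reverse Fatou lemma, $G$ is upper semicontinuous.

Let $B$ range over the closed balls of $T$ with positive rational radius and center in a fixed countable dense set. For each $B$ and each rational $q\in(0,1)$, offer this menu:

> Pass, with loss $1-q$, or select $\theta\in B$, with loss $1-g_\theta$.

An optimal report exists because $G$ attains its maximum on $B$. Every optimal report passes if $q>\max_BG$, and none passes if $q<\max_BG$. Hence the reports determine $\max_BG$ for every $B$. They then determine $G$, since upper semicontinuity gives
$$G(\theta)=\inf_{B\ni\theta}\max_BG.$$

There are countably many choices of the lists, of $B$ and of $q$. Combine all these menus by Lemma 2.1. An optimal report then determines every integral $\int\prod_i\varphi_i([f_i:\rho_i])\,d\mu_P$. Products of functions from $\Phi\cup\{1\}$ span a dense subspace of $C((\mathbb R\cup\{\infty\})^s)$. So these integrals determine all the finite dimensional distributions. □

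**Proposition 2.2.** *If $\mathcal A$ satisfies (A) and (B), then $N(\mathcal C(\mathcal A))\le m+1$. In particular, $m+1$ rounds elicit all semialgebraic events. On the cube, they elicit all events defined by finitely many inequalities between functions analytic on a neighborhood of the cube.*

*Proof.* For countable $D\subseteq\mathcal A$, let $\mathcal R(D)$ consist of the zero scale and all finite products $\prod_i(w_i^*)^{q_i}$, with $w_i\in D$ and $q_i$ rational. The empty product is $1$.

Say that $D$ *resolves* $f$ at $u$ if either $[f:0](u)=0$, or $[f:\rho](u)\notin\{0,\infty\}$ for some $\rho\in\mathcal R(D)$. Let $U(f,D)$ be the set of $u$ at which $D$ does not resolve $f$. This set is defined by countably many of the variables $[f:\rho]$, and it shrinks as $D$ grows.

*The procedure.* Start with $D_0=\emptyset$. In round $j=1,\dots,m+1$, offer the menu of Lemma 2.3 for $\mathcal R(D_{j-1})$. The law so elicited determines
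$$\mu_P\Big(\bigcup_{w\in E}U(w,D_{j-1})\Big)$$
for every countable $E\subseteq\mathcal A$. Some countable $E$ maximizes this number, namely the union of a maximizing sequence. Select such a set $E_j$ by a fixed rule that depends only on $D_{j-1}$ and the law. Put $D_j=D_{j-1}\cup E_j$. After a report that is optimal for no probability, put $E_j=\emptyset$.

By maximality, for every $f\in\mathcal A$,
$$U(f,D_{j-1})\subseteq\bigcup_{w\in E_j}U(w,D_{j-1})\quad\text{up to a }\mu_P\text{-null set}.\tag{2.2}$$

*After $m$ rounds, each $f$ is resolved almost everywhere.* Suppose instead that $\mu_P(U(f,D_m))>0$. Choose $u\in U(f,D_m)$ outside the null sets in (2.2) for $j=1,\dots,m$. Then $u\in U(f,D_{j-1})$ for each such $j$. So there is $w_j\in E_j$ that $D_{j-1}$ does not resolve at $u$. Put $w_{m+1}=f$, which $D_m$ does not resolve at $u$.

All of $w_1,\dots,w_{m+1}$ are nonzero at $u$. Take integers $a_i$ for them as in (B), and let $j$ be the largest index with $a_j\ne0$. The scale
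$$\rho=\prod_{i<j}(w_i^*)^{-a_i/a_j}$$
belongs to $\mathcal R(D_{j-1})$, and $|w_j|/\rho$ has a finite positive limit along $u$. Thus $D_{j-1}$ resolves $w_j$ at $u$, a contradiction.

*The last round.* If $D_m$ resolves $f$ at $u$, then
$$f>0\text{ at }u\iff[f:\rho](u)\in(0,\infty)\text{ for some }\rho\in\mathcal R(D_m).$$
For each $f$, this equivalence therefore holds $\mu_P$-almost everywhere. So the law elicited in round $m+1$ gives the probability of every finite Boolean combination of events $\{f>0\}$. Two probabilities that share a complete optimal history have the same $D_m$ and the same final law. Hence they agree on $\mathcal C(\mathcal A)$. □

**Example 2.1** (Example 1.1, continued). Let $P$ be a cluster point of point masses that approach the origin along $y=c_1x+c_2x^2+\cdots$, with $x\downarrow0$. Along this curve each polynomial either vanishes or is asymptotic to a nonzero multiple of a power of $x$. Round one finds a polynomial of order $x^k$ for some $k\ge1$. Its rational powers resolve every polynomial. So round two obtains all the coefficients $c_i$ together.

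**Remark.** If $P$ is countably additive, then $P(0<|f|<1/n)$ and $P(|f|>n)$ tend to $0$. Hence $\mu_P(U(f,\emptyset))=0$ for every $f$. For such a forecaster, the first round identifies $P$ on $\mathcal C(\mathcal A)$ and also shows that no further round is needed.

## 3. Lower bounds on the number of rounds

We follow a compact convex set of forecasters who can all give the same answers. Suppose that $M\subseteq\mathbf P$ is compact and convex, and that a menu $\{L_r\}$ has an optimal report for each member of $M$. Define
$$H(P)=\min_rP(L_r),\qquad P\in M.$$
This function is real-valued, concave and upper semicontinuous.

**Lemma 3.1.** *Let $P_1,P_2,\ldots\in M$, let $M'$ be their closed convex hull, and let $P^*=\sum_n2^{-n}P_n\in M'$. Suppose $H(P^*)\le c\le H(P_n)$ for all $n$. Then $H=c$ on $M'$, and each $P^*$-optimal report is optimal for every member of $M'$.*

*Proof.* Every report $s$ has $P_n(L_s)\ge c$ for all $n$, so $P(L_s)\ge c$ on $M'$. If $r$ is $P^*$-optimal, then $\sum_n2^{-n}P_n(L_r)\le c$. This forces $P_n(L_r)=c$ for all $n$, so $P(L_r)=c$ on $M'$. □

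### 3.1. Half-spaces and *cdf*'s

**Definition 3.1.** Let $M\subseteq\mathbf P$ be compact and convex.

- For $e\ge1$, $M$ is *$e$-rich* if there are affine maps $Z_0:\mathbb R^m\to\mathbb R$ and $Z:\mathbb R^m\to\mathbb R^e$, and a nonempty open $O\subseteq\mathbb R^e$, with this property: for all $y\in O$ and $\varepsilon>0$, some $P\in M$ gives probability $1$ to
$$A(y,\varepsilon)=\{\|Z-yZ_0\|<\varepsilon Z_0\}.$$
- $M$ is *$0$-rich* if there are a real affine function $W$ and $P,Q\in M$ with $P(W>0)=Q(W<0)=1$.

The next lemma says that a round reduces richness by at most one.

**Lemma 3.2.** *Let $M$ be $e$-rich, $e\ge1$, and let a menu have an optimal report for each member of $M$. There are an $(e-1)$-rich set $M'\subseteq M$ and $P^*\in M'$ such that $H$ is constant on $M'$, and each $P^*$-optimal report is optimal throughout $M'$. When $e=1$, one may take $W=Z-aZ_0$ for some $a\in O$.*

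*Proof.* For $y\in O$, let
$$M_y=\{P\in M:P(A(y,\varepsilon))=1\text{ for all }\varepsilon>0\}.$$
This set is compact and convex. It is nonempty by compactness, since the events $A(y,\varepsilon)$ are nested. Put $h(y)=\max_{M_y}H$.

If $\|y'-y\|<\varepsilon/2$, then $A(y',\varepsilon/2)\subseteq A(y,\varepsilon)$. Consequently,
$$\text{if }y_n\to y\text{ and }P_n\in M_{y_n},\text{ every cluster point of }(P_n)\text{ lies in }M_y.\tag{3.1}$$
Apply (3.1) to maximizers of $H$. Since $H$ is upper semicontinuous, so is $h$. By Baire's theorem, a real-valued upper semicontinuous function on $O$ has a point of continuity. Let $a$ be one.

For each nonzero $v\in\mathbb Q^e$ and all large $n$, choose $P_{v,n}\in M_{a+v/n}$ with $H(P_{v,n})=h(a+v/n)$. Let $P_v$ be a cluster point of this sequence. By (3.1), $P_v\in M_a$. By continuity of $h$ at $a$ and upper semicontinuity of $H$, we have $H(P_v)\ge h(a)$.

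Enumerate the $P_v$, and form $M'$ and $P^*$ as in Lemma 3.1. Since $P^*\in M_a$, we have $H(P^*)\le h(a)$. So Lemma 3.1 applies with $c=h(a)$.

It remains to show that $M'$ is $(e-1)$-rich. Put $W=Z-aZ_0$, and let $C\subseteq\mathbb R^e$ be an open cone containing $v$. On $A(a+v/n,\varepsilon)$ we have $Z_0>0$ and $\|W/Z_0-v/n\|<\varepsilon$. For small $\varepsilon$ this implies $W\in C$. Thus $P_{v,n}(W\in C)=1$ for all large $n$, and hence $P_v(W\in C)=1$.

Every nonempty open cone contains a nonzero rational vector. So for every such cone $C$, some member of $M'$ gives probability $1$ to $\{W\in C\}$.

If $e=1$, take $C$ to be each of the two open half-lines. If $e\ge2$, write $W=(Z_0',Z')$, with $Z_0'$ the first coordinate. For $y\in\mathbb R^{e-1}$ and $\varepsilon>0$, take
$$C=\{(z_0,z):\|z-yz_0\|<\varepsilon z_0\}.\qquad\square$$

**Proposition 3.1.**

*(i) No one-round procedure elicits the events $\{X_1\le x\}$, $x\in\mathbb R$. Hence the orthants and $\mathcal C_{\rm box}$ take exactly two rounds.*

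*(ii) No procedure with at most $m$ rounds elicits the half-spaces. Hence the half-spaces, the semialgebraic events, and the analytic events on the cube each take exactly $m+1$ rounds.*

*Proof.* (ii) By adding trivial rounds, we may suppose that a procedure with exactly $m$ rounds elicits the half-spaces. Point masses show that $M_0=\mathbf P$ is $m$-rich, with $Z_0=1$, $Z=X$ and $O=(0,1)^m$.

Suppose a history of length $j<m$ is optimal throughout an $(m-j)$-rich set $M_j$. The next menu has an optimal report for each member of $M_j$. Lemma 3.2 extends the history to one that is optimal throughout an $(m-j-1)$-rich set $M_{j+1}$.

After $m$ steps, one complete history is optimal for two probabilities with $P(W>0)=Q(W<0)=1$. This contradicts Definition 2.1. The matching upper bounds are in Proposition 2.2.

(i) The set $\mathbf P$ is $1$-rich with $Z_0=1$ and $Z=X_1$. By Lemma 3.2, one report is optimal for two probabilities with $P(X_1>a)=Q(X_1<a)=1$. The matching upper bound is Proposition 2.1. □

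**Remark.** The failure in (ii) is as large as possible. After $m$ rounds there can be a half-space for which the answers are compatible both with probability $0$ and with probability $1$.

### 3.2. A forecaster who looks ahead

Suppose the forecaster minimizes the expected *sum* of her losses over finitely many rounds. Then the complete histories, with their summed losses, form a single menu. By Proposition 3.1(i), either some forecaster has no optimal history, or some optimal history fails to identify the *cdf*. So the defect in Example 1.2 cannot be repaired by changing the weights or the questions.

It can be repaired by giving earlier losses absolute priority, as with the lexicographic scores of [6].

**Definition 3.2.** A *$k$-tier scoring rule* assigns to each $Q\in\mathbf P$ a tuple $S(Q)=(S_1(Q),\dots,S_k(Q))$ of bounded measurable losses. It is *strictly proper for* $\mathcal C$ if
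$$P(S(P))\le_{\rm lex}P(S(Q))\qquad\text{for all }P,Q\in\mathbf P,$$
with equality only if $P=Q$ on $\mathcal C$. Expectations are taken coordinatewise.

**Proposition 3.2.** *The least number of tiers in a strictly proper rule is $2$ for the orthants and for $\mathcal C_{\rm box}$. It is $m+1$ for the half-spaces, for the semialgebraic events, and for the analytic events on the cube.*

*Proof.* In the procedures of Section 2, all $P$-optimal histories meet the same menus, because each menu depends only on the information already elicited. Let $S(Q)$ list the losses along one complete $Q$-optimal history.

If that history is also $P$-optimal, then $P(S(Q))=P(S(P))$ and $P=Q$ on $\mathcal C$. Otherwise, let $j$ be its first round that is not $P$-optimal. Its first $j$ menus are those met by $P$. So $P(S(Q))$ and $P(S(P))$ agree before coordinate $j$, and $P(S(Q))$ is larger at coordinate $j$. This proves the upper bounds.

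For the lower bounds, put $e=m$ for half-spaces and $e=1$ for orthants. Start with $M_0=\mathbf P$, which is $e$-rich as in Proposition 3.1. Suppose $S$ is strictly proper with $e$ tiers, adding zero tiers if necessary. We construct $(e-j)$-rich sets $M_j$ and maps
$$T_jP=(1-2^{-j})R_j+2^{-j}P,\qquad R_j\in\mathbf P,$$
such that
$$(T_jP)\big(S_i(T_jQ)\big)=(T_jP)\big(S_i(T_jP)\big)\quad\text{for }i\le j\text{ and }P,Q\in M_j.\tag{3.2}$$
The map $T_0$ is the identity.

Given $M_j$ and $T_j$ with $j<e$, consider the menu whose reports are the $Q\in M_j$, with losses
$$L_Q=2^{-j}S_{j+1}(T_jQ)+(1-2^{-j})R_j\big(S_{j+1}(T_jQ)\big).$$
Then $P(L_Q)=(T_jP)(S_{j+1}(T_jQ))$. By (3.2) and propriety, the report $P$ is $P$-optimal for each $P\in M_j$. Apply Lemma 3.2 to obtain $M_{j+1}$ and $P^*$, with $H$ equal to a constant $c$ on $M_{j+1}$.

For $Q\in M_{j+1}$, put $Q'=(P^*+Q)/2\in M_{j+1}$. The numbers $P^*(L_{Q'})$ and $Q(L_{Q'})$ are at least $c$, and their average is $Q'(L_{Q'})=c$. So the report $Q'$ is $P^*$-optimal, and therefore optimal throughout $M_{j+1}$. Hence $P'(L_{Q'})=c$ for all $P,Q\in M_{j+1}$. The map $T_{j+1}P=T_j(P')$ has the required form and satisfies (3.2) for $j+1$.

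At stage $e$, take $P,Q\in M_e$ with $P(W>0)=Q(W<0)=1$. In the orthant case, $W=X_1-a$. The probabilities $T_eP$ and $T_eQ$ differ by $2^{-e}$ on $\{W\le0\}$. By (3.2), $T_eP$ is indifferent between these two forecasts in every tier. This contradicts strict propriety. □

**Remark.** Let $\mathcal P\subseteq\mathbf P$ be any nonempty set, not necessarily convex or closed. Call a forecast E-admissible if it lexicographically minimizes expected score for some $P\in\mathcal P$. Under the rules of Proposition 3.2, the E-admissible forecasts and the members of $\mathcal P$ have exactly the same restrictions to $\mathcal C$. This extends Proposition 3.1(i) of [13] to sets of merely finitely additive joint distributions.

### 3.3. Classes that require continuum many rounds

A further difficulty noted in [13] is that a finitely additive *cdf* does not determine the probabilities of countable unions of intervals. We show that for those events no procedure uses fewer rounds than asking about them one at a time.

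Say that $\mathcal C$ *shatters* a set $Y\subseteq\Omega$ if every subset of $Y$ has the form $A\cap Y$ with $A\in\mathcal C$. We use the theorem of Fichtenholz and Kantorovich [8, Lemma 7.7] that there are $\mathfrak c$ subsets of $\mathbb N$ for which every finite pattern of membership and non-membership is realized by some integer. The stabilization step below follows a device familiar from Day's work on strictly convex norms [1].

**Proposition 3.3.** *If $\mathcal C$ shatters an infinite set, then $N(\mathcal C)\ge\mathfrak c$. If in addition $\mathcal C$ consists of Borel sets, then $N(\mathcal C)=\mathfrak c$.*

*Proof.* There are $\mathfrak c$ Borel sets, so one Brier question per round gives the upper bound.

For the lower bound, let $\mathcal C$ shatter $\{\omega_1,\omega_2,\dots\}$. Choose events $A_i\in\mathcal C$, indexed by a set $I$ of size $\mathfrak c$, such that every finite pattern of membership is realized by some $\omega_n$. Put $\sigma_n(i)=1_{A_i}(\omega_n)$.

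A *pattern* is a partial function $\sigma$ from $I$ to $\{0,1\}$. A probability $P$ *fits* $\sigma$ if $P(A_i)=\sigma(i)$ on the domain of $\sigma$. A compact convex $M$ is *free on* $J\subseteq I$ if each pattern with domain in $J$ is fitted by a member of $M$. By compactness it is enough to check finite patterns. Point masses show that $\mathbf P$ is free on $I$.

*One round removes only countably many indices.* Let $M$ be free on $J$, and let a menu have an optimal report for each member of $M$. For a pattern $\sigma$ with countable domain in $J$, put
$$h(\sigma)=\max\{H(P):P\in M\text{ fits }\sigma\}.$$
Extending $\sigma$ cannot increase $h$. There is a $\sigma$ for which no countable extension within $J$ decreases $h$. Otherwise, taking unions at limit stages, we would obtain a strictly decreasing $\omega_1$-sequence of real numbers.

Fix this $\sigma$ and put $J'=J\setminus\operatorname{dom}\sigma$. By the choice of $\sigma$, the compact convex set
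$$\{P\in M:P\text{ fits }\sigma,\ H(P)\ge h(\sigma)\}$$
is free on $J'$. In this set choose $P_n$ fitting the restriction of $\sigma_n$ to $J'$.

The mixture $P^*=\sum_n2^{-n}P_n$ fits $\sigma$, so $H(P^*)\le h(\sigma)$. By Lemma 3.1, one report is optimal throughout the closed convex hull $M'$ of the $P_n$. The set $M'$ is free on $J'$, since every finite pattern is a restriction of some $\sigma_n$.

*Iteration.* Suppose a procedure with $k<\mathfrak c$ rounds elicits $\mathcal C$. Apply the preceding step in each round, starting from $\mathbf P$ and $I$. At a limit stage, intersect the earlier sets $M$ and the earlier sets $J$. Freeness is preserved, by compactness.

At the end, at most $|k|\cdot\aleph_0<\mathfrak c$ indices have been removed, so some index $i$ remains. The resulting complete history is optimal for probabilities $P,Q$ with $P(A_i)=1$ and $Q(A_i)=0$, a contradiction. □

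**Example 3.1.** Open sets shatter any infinite set of mutually isolated points. Every open set has the form $\{f>0\}$ with $f$ smooth. So smooth inequalities take $\mathfrak c$ rounds, as do countable unions of intervals on the line.

On $\mathbb R^m$, analytic inequalities also take $\mathfrak c$ rounds. For a set $Y$ of positive integers, the entire function
$$f(x)=\sum_{n\in Y}2^{-n}\,\frac{\sin\pi(x_1-n)}{\pi(x_1-n)}$$
is positive at an integer value of $x_1$ exactly when that integer lies in $Y$. So the analytic case of Proposition 2.2 does not extend from the cube to $\mathbb R^m$.

## 4. Summary and open questions

With bounded losses and exact identification, the second round introduced in [13] is necessary, and it suffices for the joint *cdf* in every dimension. Eliciting all linear combinations of $m$ variables requires $m+1$ rounds. Passing from linear to polynomial events costs nothing further, and on the cube neither does passing to analytic events. The upper bound rests on the fact that agglutinated mass in $m$ dimensions exhibits at most $m$ independent orders of magnitude among such functions. Once the events shatter an infinite set, continuum many rounds are required.

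We leave three questions open.

1. Do $m+1$ rounds suffice for the events definable in any o-minimal expansion of the real field with a countable language? Condition (B) fails for the class of definable functions when the exponential is available.
2. Do the lower bounds persist for unbounded losses? Our proofs use the continuity of $P\mapsto P(L_r)$.
3. Which sets of distributions do Maximality and $\Gamma$-Maximin elicit under the lexicographic rules of Section 3.2?

## A. Proof of Lemma 2.2

*Polynomials.* Let $\mathcal A_n$ consist of the polynomials of degree at most $n$ with coefficients in $[-n,n]$. Fix $u$ and $\rho$. The pairs $(f,[f:\rho](u))$ with $\deg f\le n$ and $[f:\rho](u)$ finite form a linear subspace of a finite dimensional space. This subspace is closed, which gives (A).

For (B), any $m+1$ polynomials in $m$ variables are algebraically dependent. So they satisfy an identity
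$$\sum_{\alpha\in F}c_\alpha f^\alpha=0,\qquad f^\alpha=\prod_if_i^{\alpha_i},$$
where $F$ is finite and nonempty and each $c_\alpha\ne0$. Since $u$ is an ultrafilter, some $\alpha\in F$ has $|f^\beta|\le|f^\alpha|$ at $u$ for all $\beta\in F$.

Divide the identity by $f^\alpha$ and take limits along $u$. Since $c_\alpha\ne0$, some $\beta\ne\alpha$ has $0<\lim_u|f^\beta/f^\alpha|\le1$. Take $a=\beta-\alpha$.

*Analytic functions.* Let $\mathcal O_x$ be the ring of germs of real-analytic functions at $x\in\mathbb R^m$. It is a Noetherian local ring of dimension $m$. If $\mathfrak m$ is its maximal ideal, then $\mathfrak m^k$ consists of the germs whose Taylor coefficients of order less than $k$ vanish [11]. We use two classical results.

**Theorem A.1** (Krull; see [9, Theorem 8.10]). *Every ideal $J$ of a Noetherian local ring with maximal ideal $\mathfrak m$ satisfies $J=\bigcap_k(J+\mathfrak m^k)$.*

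**Theorem A.2** (Abhyankar [15, Theorem 1]). *Let $R$ be a Noetherian local domain of dimension $d$, with fraction field $F$. Let $V\supseteq R$ be a valuation ring of $F$ whose maximal ideal contains that of $R$. Then the value group $F^\times/V^\times$ has rational rank at most $d$.*

Let $\mathcal A_n$ consist of the real functions on the cube that extend holomorphically, with modulus at most $n$, to the open $1/n$-neighborhood of the cube in $\mathbb C^m$. These sets exhaust $\mathcal A$. The extensions are unique. By Montel's theorem, $\mathcal A_n$ is compact and metrizable under locally uniform convergence of the extensions.

Fix $u$, and let $x=\lim_uX$, which exists because the cube is compact. Every neighborhood of $x$ meets $\Omega$ in a member of $u$. So $[f:\rho](u)$ is well defined for germs $f\in\mathcal O_x$.

For (A), put
$$J=\{f\in\mathcal O_x:[f:\rho](u)=0\}.$$
This is an ideal, because germs are bounded near $x$. Membership in $J+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients. By Theorem A.1, $J$ is therefore closed in $\mathcal O_x$ under convergence of each Taylor coefficient.

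Suppose $f_i\to f$ in $\mathcal A_n$ and $t_i=[f_i:\rho](u)\to t\in\mathbb R$. Choose a germ $g$ with $[g:\rho](u)=1$ if there is one. Otherwise all finite values of $[\,\cdot:\rho](u)$ are zero, so $t=0$, and we take $g=0$. In both cases $f_i-t_ig\in J$ for large $i$. The Taylor coefficients converge, so $f-tg\in J$. Thus $[f:\rho](u)=t$.

For (B), the germs that vanish at $u$ form a prime ideal $\mathfrak p$. So $R=\mathcal O_x/\mathfrak p$ is a Noetherian local domain of dimension at most $m$. Each element of its fraction field $F$ is represented by a function on a member of $u$, uniquely up to equality at $u$.

Let $V\subseteq F$ consist of the elements that are bounded on some member of $u$. For nonzero $z\in F$, either $|z|\le1$ or $|1/z|\le1$ at $u$. So $V$ is a valuation ring. Its units are the elements with finite nonzero limit along $u$, and its maximal ideal consists of those with limit $0$.

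Since $\lim_uf=f(x)$ for every germ $f$, the hypotheses of Theorem A.2 hold. Hence the values of $f_1,\dots,f_{m+1}$ satisfy a nontrivial integer relation. That is, some product $\prod_if_i^{a_i}$ with $a\ne0$ is a unit of $V$. This is (B). □
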